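# ONE MOVE-TO-FRONT PASS FOR SHARED ORDER MARGINALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared Order Marginalization averages a policy-gradient score over $K2^K$ orders that construct the same independent set. Its main theorem computes the probability of this family and all $n$ score coordinates in $O(n+m+K^2)$ arithmetic operations on a graph with $n$ vertices and $m$ edges. The known proof encodes vertex availability as periodic rectangles and cyclic intervals, then differentiates the resulting tables. We give a shorter proof with no tables and no reverse pass. Two orders determine the sum over all pair orientations, and moving a selected vertex to the front changes the first deleter only within its closed neighborhood. One pass around the cycle then gives the probability and the complete score. The proof covers odd lengths and reflection, and lowers working storage from $O(n+m+K^2)$ to $O(n)$. We also prove the companion separation theorem on stars without spectral analysis, for every variance fraction below one.

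## 1 INTRODUCTION

A sequential policy builds an independent set by drawing a vertex, deleting its neighborhood, and repeating. Many orders reach the same set, and the score used in policy-gradient training differs among them (Williams, 1992). A conditional expectation over such orders reduces this noise and keeps the mean gradient (Kool et al., 2020).

Anonymous (2026) introduced Shared Order Marginalization (SOM), which cuts a sampled order into $K$ pairs and averages over their orientations and cyclic shifts. The main result of that paper, its Theorem 3.1, evaluates this average exactly in $O(n+m+K^2)$ operations. Treating the shifts separately would cost $O(K(n+m))$.

The difficulty lies in sharing the graph work among shifts. The SOM paper follows one vertex at a time and describes every combination of start and stage at which it is available. This takes a periodic gap lemma, a two-dimensional difference array, and a second construction for the masses inside pairs. Derivatives then come from transposing both constructions, or from general reverse-mode differentiation.

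We follow one start at a time and remember only which selected vertex deletes each vertex first. We call it the *owner*. When a selected vertex moves to the front, it becomes the owner of its closed neighborhood, and every other owner stays the same. A full turn of the cycle therefore scans each selected neighborhood once. Normalizers are suffix sums over owners, and derivatives are prefix sums over owners.

Our analysis proves the full theorem from two elementary lemmas, with linear working storage (Theorem 3.3). Appendix B.1 contains the whole argument and uses no outside result. Independently, Theorem 3.4 reproves and strengthens the other theorem of the SOM paper. Move-to-front lists and deferred accumulation are classical devices, which Appendix A credits.

## 2 PRELIMINARY AND CHALLENGE

### 2.1 The fixed-rate selection policy

Let $G=(V,E)$ be a finite simple graph with $n>0$ vertices and $m$ edges. Vertex $v$ has rate $\lambda_v=e^{z_v}$ and closed neighborhood $N[v]$. The sampler draws an available vertex with probability proportional to its rate and deletes its closed neighborhood, until nothing remains. The accepted order $Y$ lists a maximal independent set $S$ of size $L$.

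Any order $X=(x_1,\dots,x_L)$ of $S$ is also a possible complete run. Independence keeps each entry available until its turn, and maximality leaves nothing after the last entry. Its available sets, normalizers, and probability are

$$
A_t(X)=V\setminus\bigcup_{i<t}N[x_i],\qquad Z_t(X)=\sum_{v\in A_t(X)}\lambda_v,\qquad p(X)=\Lambda\prod_{t=1}^L\frac1{Z_t(X)},\tag{1}
$$

where $\Lambda=\prod_{v\in S}\lambda_v$. Each normalizer is positive because $x_t\in A_t(X)$. The score of the order is $s(X)=\nabla_z\log p(X)$.

### 2.2 Same solution, many starts

Cut $Y$ into $K$ consecutive blocks of size $k$, with $k=2$ for even $L$ and $k=1$ for odd $L$. The record $\mathcal C(Y)$ is the directed cycle formed by these unordered blocks. Let $\mathcal F$ be the family of orders with this record. A member is specified by a starting block and an order inside each block. Thus $|\mathcal F|=K2^K$ for pairs and $|\mathcal F|=K=L$ for singletons.

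The family does not depend on the rates, so the quantities to compute are

$$
q_{\mathcal C}=\sum_{W\in\mathcal F}p(W),\qquad \bar s=\mathbb E[s\mid\mathcal C]=\frac1{q_{\mathcal C}}\sum_{W\in\mathcal F}p(W)s(W)=\frac{\nabla_zq_{\mathcal C}}{q_{\mathcal C}}.\tag{2}
$$

The input consists of the adjacency lists, the rates, and $Y$. Arithmetic operations and array accesses have unit cost. As in the original theorem, sampling, rewards, network evaluation, and serialization are outside the count.

Apart from a constant number of graph scans, the target bound allows $O(K)$ work per start. A start can therefore afford neither a fresh scan of the graph nor an update of all $n$ gradient coordinates.

## 3 METHOD

Lemma 3.1 handles orientations at a single start. Lemma 3.2 handles a change of start and makes no reference to pairs. Algorithm 1 combines them.

### 3.1 Two orders determine every orientation

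For an order $X$ of $S$, let $\Phi(X)$ contain the orders obtained by permuting entries within blocks. Let $X'$ reverse every block of $X$, so that $X'=X$ for singletons. Write $A_t,Z_t$ for the sets and normalizers of $X$, and $A'_t,Z'_t$ for those of $X'$.

**Lemma 3.1 (Two-order formula).** The probability $q=\sum_{W\in\Phi(X)}p(W)$ satisfies

$$
q=2^{-K}\Lambda\prod_{t=1}^L\Big(\frac1{Z_t}+\frac1{Z'_t}\Big),\tag{3}
$$

$$
\frac{\partial q}{\partial z_v}=q\,\mathbf 1_S(v)-\lambda_v\sum_{t=1}^L\big(\alpha_t\mathbf 1_{A_t}(v)+\alpha'_t\mathbf 1_{A'_t}(v)\big)\qquad(v\in V),\tag{4}
$$

where

$$
\alpha_t=\frac{qZ'_t}{Z_t(Z_t+Z'_t)},\qquad \alpha'_t=\frac{qZ_t}{Z'_t(Z_t+Z'_t)}.\tag{5}
$$

This is a rewriting of the block factorization in Eq. 8 of Anonymous (2026). In this form, every mass is an ordinary normalizer of one of two orders, so the masses inside pairs need no construction of their own.

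### 3.2 Sharing masses and derivatives through owners

The *owner* of $v$ is the first entry of $X$ that lies in $N[v]$. Vertices with the same owner leave the available set together. They can share one total for their rates and one counter for the sum in Eq. 4.

**Lemma 3.2 (Move-to-front list).** An order $X$ of $S$ and a vector $h\in\mathbb R^V$, initially zero, can be represented in $O(n)$ cells after $O(n+m)$ operations. Any coordinate of $h$ can be read in $O(1)$ operations, and the representation supports the following calls.

- $\mathrm{Masses}$ returns $Z_1(X),\dots,Z_L(X)$ in $O(L)$ operations.
- $\mathrm{Add}(\alpha)$ adds $\sum_t\alpha_t\mathbf 1_{A_t(X)}$ to $h$ in $O(L)$ operations.
- $\mathrm{Front}(y)$ moves $y\in S$ to the front of $X$, leaving $h$ unchanged, in $O(L+\deg y)$ operations.

**Algorithm 1** One pass for the cyclic probability and score

1. Build lists for $X=Y$ and $X'=Y'$, with vectors $h=h'=0$. Set $Q=0$.
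2. Repeat $K$ times:
   - Call $\mathrm{Masses}$ on both lists, and compute $q,\alpha,\alpha'$ by Eqs. 3 and 5.
   - Add $q$ to $Q$. Call $\mathrm{Add}(\alpha)$ on the first list and $\mathrm{Add}(\alpha')$ on the second.
   - In each list, call $\mathrm{Front}$ on the current last entry $k$ times in succession.
3. Return $q_{\mathcal C}=Q$ and $\bar s_v=\mathbf 1_S(v)-\lambda_v(h_v+h'_v)/Q$ for all $v\in V$.

**Theorem 3.3 (Cyclic probability and complete score).** Let $G$ be any finite simple graph with fixed positive rates, and let $Y$ be a complete accepted order of even length $L=2K>0$. Algorithm 1 computes $q_{\mathcal C}$ and all $n$ coordinates of $\bar s$ for the full family of $K2^K$ orders, without enumerating them. It uses $O(n+m+K^2)$ operations and $O(n)$ cells in addition to the input. The same bounds hold for singleton blocks with $K=L$. If the record also forgets the direction of the cycle, the cost grows by at most a constant factor.

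This contains Theorem 3.1 of Anonymous (2026) and removes the $K^2$ term from its storage bound. Appendix B.1 gives the proofs.

### 3.3 Why local averaging is slow

The second theorem of the SOM paper compares cyclic averaging with local layers. A layer replaces a function of the order by its conditional expectation given the order up to swaps within designated pairs of positions. Odd-numbered layers use $(1,2),(3,4),\dots$, and even-numbered layers use $(2,3),(4,5),\dots$.

**Theorem 3.4 (Local–cyclic separation at every level).** Consider the unit-rate star with an even number $L\ge4$ of leaves, conditioned on $S$ being the set of leaves. Fix $0<\eta<1$. As $L\to\infty$, the number of layers needed to bring the variance of a given leaf's score down to at most $\eta$ times its initial value is $\Theta(L^2)$. One cyclic average gives $\bar s=\mathbb E[s\mid S]$. The variance ratio is the same in every fixed parameter direction along which the leaf log rates have nonconstant derivatives. If these derivatives are all equal, the directional variance is already zero.

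The original proof covers $\eta<c_*\approx0.695$, using an eigenbasis and an $L^2$ limit. Appendix B.2 needs only the amount by which averaging two numbers lowers their sum of squares.

## 4 EVALUATION

### 4.1 An exact example

Take unit rates and $Y=abcd$. Add an unselected vertex $e$ adjacent to $a$, and an unselected vertex $f$ adjacent to $b$ and $c$.

Table 1: The two rounds of Algorithm 1. Owned masses are listed by position.

| Round | Order | Owner of $f$ | Owned masses | Normalizers | $q$ |
|---|---|---|---|---|---|
| 1 | $X=abcd$ | $b$ | 2, 2, 1, 1 | 6, 4, 2, 1 | $1/12$ |
| | $X'=badc$ | $b$ | 2, 2, 1, 1 | 6, 4, 2, 1 | |
| 2 | $X=cdab$ | $c$ | 2, 1, 2, 1 | 6, 4, 3, 1 | $3/80$ |
| | $X'=dcba$ | $c$ | 1, 2, 1, 2 | 6, 5, 3, 2 | |

The rounds add $7/288$ and $23/2400$ to $h_f+h'_f$. The algorithm returns $q_{\mathcal C}=29/240$ and $\bar s_f=-122/435$.

Enumerating the eight orders gives the same values. Those beginning with $a,b,c,d$ have total probabilities $30,30,15,12$ in units of $1/720$. Their scores at $f$ are $-5/12,-1/6,-1/6,-11/30$, respectively.

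### 4.2 Comparison with the earlier proof

The shortest earlier argument we know is the variant noted in the SOM paper, which replaces its explicit transpose by general reverse-mode differentiation (Baur & Strassen, 1983). That variant still needs the entire forward construction. Table 2 covers both versions.

Table 2: What each step of the main theorem requires.

| Step | Anonymous (2026), Appendix B.2 | This paper |
|---|---|---|
| Availability of a vertex | Periodic list of deleting blocks and a gap lemma | Its current owner |
| Masses between blocks | Three clipped translates per gap, signed corners, two-dimensional prefix sums | Suffix sums |
| Masses inside pairs | Two further tables, three kinds of cyclic interval, lifted indices, an overlap rule | The same list applied to $X'$ |
| Derivatives | Transposes of the tables, or general reverse mode | Prefix sums and an offset, in the same pass |
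| Odd lengths | A separate factorization | $X'=X$ |
| Working storage | $O(n+m+K^2)$ | $O(n)$ |

## 5 CONCLUSION

The shared computation in SOM follows from one fact: a vertex moved to the front takes over its closed neighborhood and changes no other owner. Applied to two orders, this gives the cyclic probability and every derivative in one pass with linear working storage. The result concerns exact arithmetic. The pass is sequential and uses subtraction, and we make no claim about GPU time or floating-point error. Its operation count remains quadratic in $K$.

## STATEMENT OF AI USE

An AI assistant, Claude, developed the proofs and wrote this paper. No code was run, and the proofs have not been machine-checked.

## A RELATED WORK

### A.1 Averaging over equivalent orders

The closest work is Anonymous (2026). The cyclic record, the sum over orientations at a fixed start, the operation bound, and the star example all come from that paper. Kool et al. (2020) average over the order in which samples are drawn without replacement. Recent work uses the total probability of equivalent reasoning trajectories (Xie et al., 2026), or averages log-likelihoods over sampled orders (Deng & Thrun, 2026). Those settings differ from the present one, where every choice also deletes its neighbors in a graph.

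### A.2 Move-to-front lists and deferred sums

Mattson et al. (1970) keep items ordered by their latest use, so that one pass answers a question for all cache sizes. Our list applies that idea with a whole neighborhood used at once. The rectangles of the SOM paper are closer to colored range counting through consecutive occurrences of a color (Gupta et al., 1995). Both representations yield the same normalizers, and ours produces them one start at a time.

Cumulative sums are a standard way to differentiate the likelihood of a single ranking; see Oosterhuis (2022). Representing an accumulated vector by a shared counter and sparse corrections is familiar from averaged perceptrons and averaged stochastic gradient descent (Daumé III, 2006; Dekel, 2016). We use one such counter per owner. Our contribution is the reduction to two rotating orders and the observation that these devices then prove the whole theorem.

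### A.3 Local averaging dynamics

The original star proof uses cosine modes of the kind found in card shuffling (Wilson, 2004). Our upper bound follows the sum-of-squares method of distributed averaging, as in Nedić et al. (2009). Our lower bound applies the same identity after removing the steep tail of the score. The position profile, the cyclic symmetry, and the covariance calculation follow Anonymous (2026) and are derived again below.

## B PROOFS

### B.1 The cyclic probability and complete score

**Proof of Lemma 3.1.** By Eq. 1, $Z_t(W)$ depends only on the *set* of the first $t-1$ entries of $W$. Let $W$ range over $\Phi(X)$.

If $t$ is the first position of a block, this set is fixed, so $Z_t(W)=Z_t=Z'_t$. These $K$ positions each contribute $2/Z_t$ to the product in Eq. 3, and their factors of two cancel $2^{-K}$.

If $t$ is the second position of a block, then $Z_t(W)$ is $Z_t$ or $Z'_t$ according to the orientation of that block alone. Expanding the product over second positions therefore produces $p(W)$ once for each $W\in\Phi(X)$. This proves Eq. 3 for all positive rates.

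Taking its logarithmic derivative, with $\partial\log\Lambda/\partial z_v=\mathbf 1_S(v)$, $\partial Z_t/\partial z_v=\lambda_v\mathbf 1_{A_t}(v)$, and $\partial Z'_t/\partial z_v=\lambda_v\mathbf 1_{A'_t}(v)$, gives Eqs. 4 and 5. □

**Proof of Lemma 3.2.** Let $o(v)$ be the first entry of $X$ in $N[v]$. It exists because $S$ is maximal. By Eq. 1,

$$
v\in A_t(X)\iff o(v)\in\{x_t,\dots,x_L\}.\tag{6}
$$

Store $X$, the owners, two numbers $\mu_y,\sigma_y$ for each $y\in S$, and one number $\rho_v$ for each $v\in V$. They take $O(n)$ cells and obey the invariants

$$
\mu_y=\sum_{v:\,o(v)=y}\lambda_v,\qquad h_v=\rho_v+\sigma_{o(v)}.\tag{7}
$$

To initialize, for $t=L,\dots,1$ set $o(v)\leftarrow x_t$ for all $v\in N[x_t]$. Then sum the rates by owner and set $\sigma=\rho=0$. This costs $O(n+m)$.

*Masses.* By Eq. 6, $Z_t=\mu_{x_t}+\dots+\mu_{x_L}$. These suffix sums cost $O(L)$.

*Add.* By Eq. 6, a coordinate with owner $x_t$ must increase by $\alpha_1+\dots+\alpha_t$. Add this prefix sum to $\sigma_{x_t}$ for each $t$, at total cost $O(L)$.

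*Front.* Move $y$ to the front of the array $X$ in $O(L)$ operations. Every $v\in N[y]$ now has owner $y$. Any other vertex keeps its owner, because $y\notin N[v]$ and the other entries keep their relative order. So for each $v\in N[y]$, with old owner $x$, perform in sequence

$$
\mu_x\leftarrow\mu_x-\lambda_v,\qquad \mu_y\leftarrow\mu_y+\lambda_v,\qquad \rho_v\leftarrow\rho_v+\sigma_x-\sigma_y,\qquad o(v)\leftarrow y.
$$

These updates preserve Eq. 7 with $h$ unchanged, and cost $O(1+\deg y)$ in total. □

**Proof of Theorem 3.3.** In each list, the $k$ calls to Front move the last block to the front and keep its internal order. Hence $X'$ is the blockwise reversal of $X$ at the beginning of every round, and each block starts $X$ in exactly one round. The $K$ sets $\Phi(X)$ therefore partition $\mathcal F$. Summing Eqs. 3 and 4 over the rounds gives

$$
q_{\mathcal C}=Q,\qquad \frac{\partial q_{\mathcal C}}{\partial z_v}=Q\,\mathbf 1_S(v)-\lambda_v(h_v+h'_v).
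$$

By Eq. 2, the output is correct.

Initialization and output cost $O(n+m)$. Each list receives $\mathrm{Front}(y)$ exactly once for each $y\in S$, at total cost $O(L^2+m)$. The remaining work is $O(L)$ per round. Since $L\le2K$, the total is $O(n+m+K^2)$. Only the two lists and the current round's $O(L)$ numbers are stored. The argument applies to both $k=2$ and $k=1$.

If direction is forgotten, the family is the union of the families of $Y$ and of $Y$ read backwards. For $K\le2$ these coincide. For $K\ge3$ their directed cycles differ, so they are disjoint. In that case, run steps 1 and 2 on both orders and add the two values of $Q$ and of $h+h'$ before step 3. □

### B.2 The score on a star

**Proof of Theorem 3.4.** Every order of the leaves has $Z_1=L+1$ and $Z_t=L-t+1$ for $t\ge2$. The conditional order is therefore uniform, and the center's score is constant. For $1\le i,M\le L$, define

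$$
w_M(i)=\sum_{L-i<r\le M}\frac1r,\qquad H_M=\sum_{r=1}^M\frac1r.
$$

The term $1/r$ occurs at the last $r$ positions. With the Euclidean norm on $\mathbb R^L$, this gives

$$
\sum_iw_M(i)=M,\qquad \|w_M\|^2=\sum_{r,r'\le M}\frac{\min(r,r')}{rr'}=2M-H_M.\tag{8}
$$

A leaf at position $i$ has score $1-\sum_{t\le i}1/Z_t$, which is a constant minus $w_L(i)$. Its centered score is thus $g(i)=1-w_L(i)$, and $\|g\|^2=L-H_L$.

By uniformity, a layer acts on a position profile $\phi$ by averaging the two values in each of its pairs. Let $P_j$ be the linear map given by the first $j$ layers. The variance ratio is $\|P_jg\|^2/\|g\|^2$. Put $\delta_i=\phi(i+1)-\phi(i)$ for $1\le i<L$, and $\delta_0=\delta_L=0$. A layer preserves the sum of $\phi$ and lowers $\|\phi\|^2$ by exactly

$$
\frac12\sum_{\text{its pairs }(i,i+1)}\delta_i^2.\tag{9}
$$

It sets $\delta_i$ to zero on its pairs. Every other $\delta_i$ with $1\le i<L$ becomes

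$$
\delta_i+\tfrac12(\delta_{i-1}+\delta_{i+1}).\tag{10}
$$

*Sufficiency.* After any layer, all nonzero differences lie on pairs of the next layer. From the second layer on, the loss in Eq. 9 is therefore $\frac12\sum_i\delta_i^2$. A profile with sum zero satisfies $\max|\phi|\le\sum_i|\delta_i|$, so Cauchy–Schwarz gives $\|\phi\|^2\le L^2\sum_i\delta_i^2$. Hence

$$
\|P_jg\|^2\le\Big(1-\frac1{2L^2}\Big)^{j-1}\|g\|^2,
$$

and $1+\lceil2L^2\log(1/\eta)\rceil$ layers suffice.

*Necessity.* The profile $u=g+w_M$ contains only the terms $1/r$ with $r>M$, so its differences are at most $1/M$ in absolute value. By Eq. 10, the first layer at most doubles this bound. Later layers do not increase it, because the term $\delta_i$ in Eq. 10 is then zero. By Eq. 9, each layer lowers the squared norm by at most $L/M^2$. Thus $\|P_ju\|\ge\|u\|-\sqrt{jL}/M$. Since $P_j$ does not increase norms, Eq. 8 gives

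$$
\|P_jg\|\ge\|P_ju\|-\|w_M\|\ge\|g\|-2\sqrt{2M}-\frac{\sqrt{jL}}M.
$$

Take $\varepsilon=(1-\sqrt\eta)^2/16$ and $M=\lceil\varepsilon L\rceil$. Since $\|g\|^2/L\to1$, for large $L$ and all $j\le\varepsilon^3L^2$ we have

$$
\frac{\|P_jg\|}{\|g\|}\ge1-(2\sqrt2+1)\sqrt\varepsilon-o(1)>1-4\sqrt\varepsilon=\sqrt\eta.
$$

More than $\varepsilon^3L^2$ layers are therefore necessary.

*The cyclic average.* The orders in $\mathcal F$ are equally likely and place each leaf at each position equally often. Each centered leaf score averages to the mean of $g$, which is zero. The center's score is constant, so $\bar s=\mathbb E[s\mid S]$.

*Parameter directions.* Let $\beta_v$ be the derivative of $z_v$ in the chosen direction, let $\bar\beta$ be its mean over the leaves, and let $i_v$ be the position of leaf $v$. With $\phi=P_jg$, the centered directional score after $j$ layers is $\sum_{v\in S}\beta_v\phi(i_v)$. The order is uniform and $\phi$ has sum zero, so

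$$
\mathbb E[\phi(i_v)^2]=\frac{\|\phi\|^2}L,\qquad \mathbb E[\phi(i_v)\phi(i_{v'})]=-\frac{\|\phi\|^2}{L(L-1)}\quad(v\ne v').
$$

The directional variance is consequently

$$
\frac{\|P_jg\|^2}{L-1}\sum_{v\in S}(\beta_v-\bar\beta)^2.
$$

It vanishes when $\beta$ is constant on the leaves. Otherwise its ratio to the initial variance is $\|P_jg\|^2/\|g\|^2$. □
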